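# Over-Clustering in the Powered Chinese Restaurant Process and the Arithmetic of the Mixing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Powered Chinese Restaurant Process, a cluster attracts observations in proportion to the $r$-th power of its size. For $r>1$ this prior creates finitely many clusters, and it has been proposed as a remedy for over-clustering. We ask what its posterior does on $N$ independent observations from a finite mixture. The answer depends on the arithmetic of the true weights. For rational weights, the number of large clusters stays bounded but is at least their common denominator. For almost all weights it grows like $\log^2N$, and the cumulative prediction regret grows like $\log^3N$. We find both leading constants for two known components, and prove the same orders for Gaussian location mixtures.

## 1 Introduction

Bayesian nonparametric mixtures let the number of clusters be inferred from the data. The usual prior, the Dirichlet process, does not estimate this number consistently [3]. A natural response is to strengthen its "rich-get-richer" mechanism so that superfluous clusters starve. The Powered Chinese Restaurant Process (PCRP) of Lu, Li and Dunson [2] and of Poux-Médard, Velcin and Loudcher [1] does so by raising cluster sizes to a power $r$.

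When $r>1$, one table eventually takes every customer. Data from a mixture instead keep visiting several components in fixed proportions. How does the posterior explain such data, and how many clusters does it need?

We show that it splits each component over several large tables. Tables that grow together have nearly equal sizes, so they only produce rational proportions. Weights $(0.37,0.63)$ therefore lead to at least 100 large clusters. A typical irrational proportion can only be maintained by a long sequence of tables that stop growing one after another, and we compute how many.

## 2 Background

### 2.1 Motivation

Let $N_1,N_2,\dots$ be the current table sizes and let $\alpha>0$. In the PCRP, the next customer

$$\text{joins table } i \text{ with probability } \frac{N_i^r}{\alpha+\sum_lN_l^r},\qquad\text{and opens a table with probability } \frac{\alpha}{\alpha+\sum_lN_l^r}.\tag{1}$$

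One advantage claimed in [1] is that $r>1$ lowers the expected number of clusters. This concerns the prior. Mixture data force the process into an event of vanishing prior probability, so the posterior needs its own analysis.

We study the exact posterior of the sequential process (1). The collapsed samplers of [1,2] treat (1) as a full conditional for every observation, which it is not when $r\ne1$. Our results do not describe the output of those samplers.

### 2.2 Previous works

**Posterior number of clusters.** Miller and Harrison [3] proved inconsistency for Dirichlet and Pitman–Yor mixtures, and [4] treats further exchangeable priors. For Dirichlet location mixtures, the superfluous components carry mass about $N^{-1/2}$ [5]. For the PCRP posterior, the evidence in [1,2] is experimental, and we know of no published asymptotic analysis.

**Urns with feedback.** We use the exponential embedding of Athreya and Karlin [6] and Rubin [7]. With it, Oliveira [8] and Gottfried and Grosskinsky [9] found the tails of the losing bins in a superlinear urn, jointly for a fixed number of bins in [9]. Here the number of bins diverges and a whole trajectory is constrained.

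**Approximation theory.** The scale $\log^2N$ is that of Newman's rational approximation of $|x|$ [10]. Our construction adapts the trapezoidal rule and the tapered node clustering discussed in [11]. Our lower bound is a local form of the principle that a function without low frequencies changes sign often [12]. We also use the Kolmogorov–Tikhomirov method for the entropy of analytic functions [13].

### 2.3 Contributions

Take two known components with weights $p\le1-p$, and call a cluster large if it has at least $N^s$ members, where $0<s<1$. For every $r>1$ we prove the following.

| Weight $p$ | Regret | Number of large clusters |
|---|---|---|
| rational, with denominator $q$ | $\asymp\log N$ | bounded, at least $q$ |
| Diophantine (almost every $p$) | $\sim\left(\frac{(r-1)^2}{12\pi^2p}+\frac{r-1}{24\pi^2}\right)\log^3N$ | $\sim\frac{(1-s^2)(r-1)}{8\pi^2p}\log^2N$ |

In the same setting the Dirichlet process has regret $O(\log N)$ and uses $O(\log N)$ clusters in total. Theorem 1 gives the sharp constants. Theorem 2 covers arbitrary weights, any number of components, and unknown Gaussian means.

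## 3 The model

### 3.1 The powered mixture

Customers are seated by (1). Each table draws a parameter $\theta$ from a base measure $H$, and its customers draw observations from a density $f_\theta$. Let $Q$ be the joint law and $q_N$ the marginal density of $X_{1:N}$.

Under the true law $P$, the data are i.i.d. from $f^*=\sum_{j=1}^kp_jf_{\theta_j}$. Here $k\ge2$, the $\theta_j$ are distinct, and $p:=p_1=\min_jp_j>0$. We consider two settings.

- **(K) Known components.** The support of $H$ is $\{\theta_1,\dots,\theta_k\}$, and the $f_{\theta_j}$ are linearly independent.
- **(G) Gaussian components.** $f_\theta=\mathcal N(\theta,I)$ on a Euclidean space, and $H$ has a positive continuous density.

The *label* $\ell(\theta)$ is $j$ if $\theta=\theta_j$ in (K), and the index of the nearest $\theta_j$ in (G). Tables and customers inherit labels. There are bounded functions $T_j^\pm$ such that

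$$\int T_j^-f_\theta\le\mathbf 1\{\ell(\theta)=j\}\le\int T_j^+f_\theta\quad\text{for all }\theta,\ \text{with equality at }\theta_1,\dots,\theta_k.\tag{2}$$

In (K) this follows from linear independence. We check it for (G) in Section 5.

Let $K_N(s)$ count the tables holding at least $N^s$ of the first $N$ customers. The *regret* is

$$\mathcal R_N=\log\frac{\prod_{n\le N}f^*(X_n)}{q_N(X_{1:N})}.$$

We call $p$ *Diophantine* if $|bp-a|\ge cb^{-\nu}$ for some $c,\nu>0$ and all integers $a$ and $b\ge1$. Almost every number is Diophantine, as is every algebraic irrational.

Throughout, $r>1$ is fixed, $N$ is large, and

$$\beta=\frac1{r-1},\qquad V=(r-1)\log N,\qquad\gamma_1=\frac{\beta}{12\pi^2p},\qquad\gamma_2=\frac{\beta^2}{24\pi^2},$$

$$\phi(t)=(1+e^t)^{-\beta},\qquad\psi=-\phi'.$$

Thus $N=e^{\beta V}$. Positive constants $c,C$ vary between lines and do not depend on $N$. They may depend on a fixed $\varepsilon\in(0,1/4)$, except in terms written $C\varepsilon$.

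### 3.2 The restaurant in continuous time

Let tables be born at the times of a Poisson process of rate $\beta\alpha$, and let a table of size $n$ gain a customer at rate $\beta n^r$. The successive seatings then follow (1).

Let $Y(t)$ be the size of a table at age $t$, with $Y(t)=0$ for $t<0$. It explodes at a finite age $\zeta$. Call the table *$A$-regular* if

$$|Y(\zeta-x)-x^{-\beta}|\le Ax^{-\beta/2}+A^2\qquad\text{for all }x\ge e^{-2V}.$$

**Proposition 1.** *We have $Q(\zeta>t)\le Ce^{-ct}$. For $1\le A\le V^4$, a table fails to be $A$-regular with probability at most $CVe^{-cA}$.*

*Proof.* The time left on reaching size $n$ is $\zeta_n=\sum_{l\ge n}E_l/(\beta l^r)$, with independent standard exponentials $E_l$. Their moment generating function gives

$$\mathbb E\zeta_n=n^{-1/\beta}(1+O(1/n)),\qquad\mathbb E\exp\big(\pm cn^{r-1/2}(\zeta_n-\mathbb E\zeta_n)\big)\le C.$$

The case $n=1$ proves the first claim.

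For the second, we may assume that $A$ exceeds a large constant. Apply Doob's inequality to the reverse martingale $\zeta_n-\mathbb E\zeta_n$ on each dyadic block below $N^3$. Outside probability $CVe^{-cA}$,

$$|\zeta_n^{-\beta}-n|\le A\sqrt n/4\qquad(A^2/2\le n\le N^3).$$

Put $y=x^{-\beta}\le N^2$. Then $Y(\zeta-x)\ge n$ exactly when $\zeta_n^{-\beta}\le y$. This fails for the first integer $n>y+A\sqrt y+A^2$. If $y>A^2$, it holds for $n=\lfloor y-A\sqrt y/4\rfloor$. If $y\le A^2$, the required lower bound is trivial. ∎

### 3.3 Balanced configurations

List the $m$ tables born in $[0,V^4]$ in random order. Given $m$ and their labels $\ell_i$, their explosion times $\tau_i$ are independent with densities at most 1.

Let $\tau=\min_i\tau_i$. The *height* of table $i$ is $v_i=-\log(\tau_i-\tau)$, so one height is $+\infty$. Let $M(v)$ count the heights above $v$, and let $M_j(v)$ count those with label $j$. Put

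$$G_j(u)=\sum_i(\mathbf 1\{\ell_i=j\}-p_j)\,\phi(u-v_i).$$

The configuration is *balanced* if $1\le m\le V^5$, the heights are distinct, and

$$|G_j(u)|\le V^{14}e^{-\beta u/2}\qquad(0\le u\le V-\log^2V,\ 1\le j\le k).\tag{3}$$

**Proposition 2.** *Fix $0<s_-<s<s_+<1$. There is an event $E_N$, determined by the data, with $P(E_N)\to1$ and the following property. On $E_N$, outside an event of $Q$-probability $e^{-cV^4}$, the configuration is balanced and*

$$M(s_+V)\le K_N(s)\le M(s_-V).$$

*Proof.* Let $E_N$ be the event that $|\sum_{l\le n}T_j^\pm(X_l)-np_j|\le V^3\sqrt n/2$ for all $j$ and $n\le N$. Hoeffding's inequality gives $P(E_N)\to1$.

Apply the same inequality under $Q$, given the seating and parameters. By (2), on $E_N$ and outside probability $e^{-cV^6}$, each label count among the first $n\le N$ customers is within $V^3\sqrt n$ of $np_j$.

By Proposition 1 and a Poisson tail bound, outside probability $e^{-cV^4}$ we have $1\le m\le V^5$ and $\tau\le V^4$, and all $m$ tables are $V^4$-regular. At time $\tau-e^{-u}$, with $0\le u\le2V$, the size of table $i$ is then within $2V^8e^{\beta u/2}$ of

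$$(e^{-u}+e^{-v_i})^{-\beta}=e^{\beta u}\phi(u-v_i).$$

The total is at most $3V^{13}e^{\beta u}$, which is below $N$ for $u\le V-\log^2V$. The bound on label counts gives (3).

At $u=V+1$ the table of infinite height exceeds size $N$. So customer $N$ arrives at some $u\in[V-\log^2V,V+1]$. By regularity, heights above $s_+V$ then give sizes at least $cN^{s_+}$, and heights at most $s_-V$ give sizes at most $2N^{s_-}$. ∎

We pass from prior to posterior through the following consequence of Bayes' formula. For every event $F$,

$$\mathbb E_P\big[\mathbf 1_{E_N}e^{-\mathcal R_N}Q(F\mid X_{1:N})\big]\le Q(F\cap E_N).\tag{4}$$

Also $\mathbb E_Pe^{-\mathcal R_N}\le1$, so the negative part of $\mathcal R_N$ has expectation at most 1.

## 4 Properties of the posterior

### 4.1 Number of tables forced by the data

Put

$$h=V^{-1/2},\qquad\rho(v)=\frac{\beta v}{2\pi^2},\qquad\mu(v)=\frac1{2p}\int_v^V\rho=\frac{\beta(V^2-v^2)}{8\pi^2p}.$$

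**Proposition 3.** *Let $p$ be Diophantine. There is a constant $C_0$ such that the following hold uniformly over balanced configurations.*

*(a) An interval of length $h$ centred at $a\in[\varepsilon V,(1-\varepsilon)V]$ contains $\lfloor(1-2\varepsilon)\rho(a)h\rfloor$ heights at distance at least $V^{-C_0}$ from each other and from its left endpoint.*

*(b) $M(v)\ge\mu(v)-o(V^2)$, uniformly for $v\in[0,V]$.*

*Proof.* Let $S=M_1-pM$. Since $1\le M\le V^5$, we have

$$cV^{-5\nu}\le|S|\le V^5,\qquad G_1(u)=\int S(v)\psi(u-v)\,dv.\tag{5}$$

*Step 1: low frequencies are small.* Let $\Omega=(1-\varepsilon)\pi\rho(a)$. The beta integral gives $\int\psi(t)e^{zt}dt=1/\Xi(z)$ for imaginary $z$, where

$$\Xi(z)=\frac{\Gamma(\beta)}{\Gamma(1+z)\Gamma(\beta-z)}.$$

This function is entire, and by Stirling's formula it is $O(e^{\pi|\Im z|})$ in every vertical strip. For $|\xi|\le\Omega$ define

$$\kappa(u)=\frac1{2\sqrt\pi}\int e^{-(\eta-\xi)^2/4}\,\Xi(\mathrm i\eta)\,e^{\mathrm i\eta(u-a)}d\eta.$$

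Then $\int\kappa(u)\psi(u-v)du=e^{\mathrm i\xi(v-a)-(v-a)^2}$. Let $b=1+\beta/\varepsilon$. Moving the contour to $\Im\eta=\pm b$ gives $|\kappa(u)|\le Ce^{\pi\Omega-b|u-a|}$.

For all real $u$ we have $|G_1(u)|\le V^{14}e^{-\beta a/2+(b-1)|u-a|}$. This follows from (3) in its range. Elsewhere it follows from $|G_1|\le V^5$ and $|u-a|\ge\varepsilon V/2$. Hence

$$\Big|\int S(v)e^{\mathrm i\xi(v-a)-(v-a)^2}dv\Big|=\Big|\int\kappa G_1\Big|\le CV^{14}e^{\pi\Omega-\beta a/2}\le e^{-cV}.\tag{6}$$

*Step 2: a test function.* Let $n+1=\lfloor\Omega h/(2\pi)\rfloor\asymp\sqrt V$. For a nonzero real polynomial $\Pi$ of degree at most $2(1-\varepsilon)n$, set

$$W(x)=\frac{(2n)!\,\Pi(x)}{\Gamma(n+1+x)\Gamma(n+1-x)}=\frac{\Pi(x)}{2\pi}\int_{-\pi}^\pi\big(2\cos\tfrac\xi2\big)^{2n}e^{\mathrm ix\xi}d\xi.$$

It has the sign of $\Pi$ on $|x|<n+1$. Integration by parts gives

$$W(x)=\frac1{2\pi}\int_{-\pi}^\pi t(\xi)e^{\mathrm ix\xi}d\xi,$$

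where $t$ is a trigonometric polynomial of degree at most $n$ that vanishes to order $l\ge2\varepsilon n$ at $\pi$. Rescale $\Pi$ so that $\max|t|=1$. Then $|W|\le1$ and $|W'|\le\pi$. The values of $W$ at $-n,\dots,n$ are the coefficients of $t$, so one has modulus at least $1/(2n+1)$. Thus

$$\int_{|x|<n+1}|W|\ge cn^{-2}.\tag{7}$$

Bernstein's inequality and Taylor's formula give $|t(\xi)|\le(n|\xi-\pi|)^l/l!\le2^{-l}$ for $|\xi-\pi|\le\varepsilon/e$. So the polynomial defined by $g(e^{\mathrm i\xi})=e^{\mathrm in\xi}t(\xi)$ is bounded by 1 on the unit circle, and by $2^{-l}$ on a fixed arc around $-1$. Subharmonicity of $\log|g|$ gives $|g|\le e^{-cn}$ on $[-1,0]$.

For $x\ge n+1$, move the integral for $W$ to the vertical half-lines above $\pm\pi$. This yields

$$|W(x)|\le\frac1\pi\int_0^\infty|g(-e^{-y})|e^{-(x-n)y}dy\le e^{-cn}.\tag{8}$$

The case $x\le-n-1$ is symmetric.

*Step 3: counting sign changes.* Put $x(v)=\Omega(v-a)/\pi$. The interval $|x(v)|<n+1$ lies inside the given one. Split it into maximal intervals on which $S$ has constant sign. Call such an interval long if its length is at least $V^{-C_0}$, where $C_0=5\nu+13$.

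Suppose the sequence of long intervals has at most $2(1-\varepsilon)n$ sign changes. Choose $\Pi$ so that $S(v)W(x(v))\ge0$ on all of them. By (5), (7) and (8),

$$\int S(v)W(x(v))e^{-(v-a)^2}dv\ge cV^{-5\nu-2}-CV^{10-C_0}-CV^5e^{-cn}.$$

But (6) bounds this integral by $e^{-cV}$, a contradiction.

So there are more than $2(1-\varepsilon)n+1\ge(1-2\varepsilon)\rho(a)h+1$ long intervals with alternating signs. Their right endpoints, omitting the last, are the heights required in (a).

Each positive interval among these, except possibly the last, ends at a height of label 1. Summing over intervals of length $h$ gives $M_1(v)\ge p\mu(v)-C\varepsilon V^2$ on $[0,V]$. For $v\le(1-2\varepsilon)V$, there is also $v'\in[v,v+\varepsilon V+h]$ with $S(v')<0$. Then

$$M(v)\ge M(v')\ge M_1(v')/p\ge\mu(v)-C\varepsilon V^2.$$

For larger $v$ this bound is trivial. Letting $\varepsilon\to0$ proves (b). ∎

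### 4.2 Prior probability of balance

A table reaches height $v$ at a cost of about $v$ in log-probability. The heights must also be placed precisely, which has a further cost.

**Proposition 4.** *Let $p$ be Diophantine and fix $t\ge0$. Then*

$$Q\Big(\text{balanced},\ \int_{\varepsilon V}^VM\ge tV^3\Big)\le\exp\big(-(t+\gamma_2-C\varepsilon)V^3\big).$$

*Proof.* *Step 1: a determinant.* For decreasing positive vectors $x,d$ of length $n$, let

$$R(x,d)=\frac{\det[(x_l+d_i)^{-1-\beta}]}{\Delta(x)\Delta(d)},\qquad\Delta(x)=\prod_{i<l}(x_i-x_l).$$

Andréief's identity writes the numerator as a positive multiple of

$$\int_{(0,\infty)^n}\det[e^{-t_ax_l}]\det[e^{-t_ad_i}]\prod_at_a^\beta\,dt_a.$$

The Harish-Chandra–Itzykson–Zuber formula [14] states that, for some $c_n>0$,

$$\det[e^{-t_ad_i}]=c_n\Delta(-t)\Delta(d)\int_{U(n)}e^{-\operatorname{tr}(\operatorname{diag}(t)\,U\operatorname{diag}(d)\,U^*)}dU.$$

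Hence $R$ is positive and decreasing in each variable. It is homogeneous of degree $-n(n+\beta)$. Therefore, for $\delta\ge0$,

$$R(x,d)\ge e^{-\delta n(n+\beta)}R(x,x)\qquad\text{if }d_i\le e^\delta x_i\text{ for all }i.\tag{9}$$

For $x_l=e^{-u_l}$ and $d_i=e^{-v_i}$ we have $\psi(u_l-v_i)=\beta x_l^\beta d_i(x_l+d_i)^{-1-\beta}$.

Oppenheim's inequality [15] states that $\det[A_{li}B_{li}]\ge\det A\prod_iB_{ii}$ for positive semidefinite $A,B$. Take $A_{li}=(x_l+x_i)^{-1}$ and $B_{li}=(x_l+x_i)^{-\beta}$. Cauchy's determinant formula then gives

$$\det[\psi(u_l-u_i)]\ge c^n\prod_{i<l}\tanh^2\frac{u_l-u_i}2.\tag{10}$$

*Step 2: volume near a balanced configuration.* Fix a balanced configuration. Tile $(\varepsilon V,(1-\varepsilon)V]$, up to a remainder shorter than $h$, by intervals of length $h$. In each, select the heights given by Proposition 3(a). Call them $u_1<\dots<u_n$, where $n=O(V^2)$.

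Let these heights vary in $|v_i-u_i|\le\delta:=V^{-C_0-5}$, and hold the others at arbitrary fixed values. Consider the map $(v_i)_{i\le n}\mapsto(G_1(u_l))_{l\le n}$. Its derivative is $[\psi(u_l-v_i)]$, with columns multiplied by $1-p$ or $-p$.

By separation, $\Delta(d)/\Delta(x)=1+o(1)$ on this box. By (9), the determinant keeps its sign and at least half its central modulus. The map is also injective. Indeed, the difference of two images equals the difference of the arguments multiplied by a matrix of averaged columns. By multilinearity, the determinant of that matrix is an average of Jacobians.

By (3) and (10), the balanced part of the box therefore has volume at most

$$V^{Cn}\exp\sum_i\Big(-\frac{\beta u_i}2+\sum_{l\ne i}\log\coth\frac{|u_l-u_i|}2\Big).$$

In the inner sum, the tile of $u_i$ and its two neighbours contribute $O(\sqrt V\log V)$. By monotonicity of $\log\coth$, the other tiles contribute at most

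$$\rho(u_i)\int_{\mathbb R}\log\coth\frac{|t|}2\,dt+O(1)=\frac{\pi^2}2\rho(u_i)+O(1)=\frac{\beta u_i}4+O(1).$$

Since $\int_0^V(\beta v/4)\rho(v)dv=\gamma_2V^3$, the volume is at most $\exp(-(\gamma_2-C\varepsilon)V^3)$.

*Step 3: union bound.* Condition on $m\le V^5$ and the labels. Choose the table of infinite height and the set $U$ of other tables with height above $\varepsilon V$. Fix the explosion times outside $U$. The heights in $U$ then have joint density at most $\prod e^{-v_i}$.

Cut $(\varepsilon V,V]$ into $O(V/\delta)$ cells of length at most $\delta$, and add the cell $(V,\infty)$. Choose a cell for each $i\in U$, with lower endpoint $a_i$. If the product of cells contains a balanced configuration, apply Step 2 to it and integrate over the unselected heights. The balanced part of the product has probability at most

$$\exp\Big(-\sum_{i\in U}a_i-(\gamma_2-C\varepsilon)V^3\Big).$$

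On the event in the statement, $\sum a_i\ge tV^3-V$. The sum of $e^{-\sum a_i}$ over all such choices is at most

$$m\,e^{-(1-h)(tV^3-V)}\big(1+V^Ce^{-h\varepsilon V}\big)^m=e^{-(t-o(1))V^3}.\qquad∎$$

Since $\int_0^V\mu=\gamma_1V^3$, Propositions 2–4 give, for Diophantine $p$,

$$Q(E_N)\le\exp\big(-(\gamma_1+\gamma_2-o(1))V^3\big).\tag{11}$$

### 4.3 Configurations that fit the data

We now prove a matching bound. Fix labels $\ell_1,\dots,\ell_m$ and a constant $c_0>0$. For $d\in[0,1]^m$ and $u\in[0,V]$, write

$$\phi_i=(1+e^ud_i)^{-\beta},\qquad\Phi=\sum_i\phi_i.$$

Call $d$ *$B$-tuned* if, for all $u\in[0,V]$, all $j$, and $\lambda\in\{1,r\}$,

$$\Phi\ge1,\qquad\sum_{\ell_i=j}\phi_i^r\ge c_0\Phi,\qquad\sum_i\sqrt{\phi_i}\,(1-\phi_i)\le\sqrt{B\Phi},\tag{12}$$

$$\Big|\sum_i(\mathbf 1\{\ell_i=j\}-p_j)\phi_i^\lambda\Big|\le\sqrt{B\Phi}\,e^{-\beta u/2}.\tag{13}$$

**Proposition 5.** *Let $\mathcal D$ be a measurable set of $B$-tuned vectors, with $B\le m\le CV^2$. There is a law $Q'$ on labelled seatings of $N$ customers, with at most $m$ tables and i.i.d. customer labels of law $(p_j)$, such that*

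$$\mathrm{KL}(Q'\|Q)\le-\log\operatorname{vol}\mathcal D+CV+C(BV+m)\log^7V.$$

*In setting (K), the same bound holds for $\mathbb E_P\mathcal R_N$.*

*Proof.* *Step 1: change of measure.* The tables of each label form independent restaurants. Run each until its own first explosion. Let $W_j(a)$ be the total weight $\alpha H(\ell=j)+\sum_{\ell_i=j}N_i^r$ of restaurant $j$ when it holds $a$ customers.

Process (1) is obtained by drawing these restaurants first and then merging their seating sequences. After $a_j$ customers of each label $j$, the next label is $j$ with probability $\hat p_j=W_j(a_j)/\sum_lW_l(a_l)$.

Let $A=\log^2V$, and choose a constant $t_0$ with $Q(\zeta\le t_0)\ge3/4$. Let $\mathcal G$ be the event that exactly $m$ tables are born in $[0,t_0+1]$ and that, listed in random order:

- they have the prescribed labels;
- they are $A$-regular, with lifetimes at most $t_0$;
- their explosion times satisfy $(\tau_i-t_0)_i\in\mathcal D$.

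Integrating over birth times first gives $Q(\mathcal G)\ge c^m\operatorname{vol}\mathcal D/m!$.

Define $Q'$ by conditioning the restaurants on $\mathcal G$ and merging them with independent i.i.d. labels. The chain rule and data processing give

$$\mathrm{KL}(Q'\|Q)\le-\log Q(\mathcal G)+\sum_{n<N}\mathbb E\,\mathrm{KL}\big((p_j)\,\|\,(\hat p_j)\big).\tag{14}$$

In term $n$, the vector $(a_j)$ is multinomial with $n$ trials and independent of the restaurants. The divergence in that term is always at most $C\log(n+2)$.

*Step 2: table sizes.* Fix $mA^3\le n<N$. Put $n_*=e^{\beta u}$ and $\bar n_i=n_*\phi_i$, choosing $u\in[0,V]$ so that $\sum_i\bar n_i=n$. This is possible because the sum is at most $m$ at $u=0$ and at least $N$ at $u=V$. Note that $n\ge n_*\ge A^3$. Set

$$D=\max_j|a_j-np_j|+A\sqrt{Bn}+mA^2,$$

and suppose $D\le c_1n$ for a small constant $c_1$.

By (13), $\sum_{\ell_i=j}\bar n_i=a_j+O(D)$. The derivative of this sum in $u$ is $\beta n_*\sum_{\ell_i=j}\phi_i^r\ge cn$, and it changes by a bounded factor on $[u-1,u+1]$. By (12), the regularity errors on that interval sum to $O(D+An/\sqrt{n_*})$.

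Restaurant $j$ therefore holds $a_j$ customers at some time $t_0-e^{-u'}$ with $|u'-u|\le C(D/n+A/\sqrt{n_*})\le1$. At that time its tables satisfy

$$|N_i-\bar n_i|\le C\big(D\bar n_i/n+A\sqrt{\bar n_i}+A^2\big).\tag{15}$$

*Step 3: weights.* Since $N_i\le Cn_*$, the mean value theorem gives

$$\big|N_i^r-\bar n_i^r-rn_*^{r-1}(N_i-\bar n_i)\big|\le Cn_*^{r-1}\Big((1-\phi_i)|N_i-\bar n_i|+\frac{|N_i-\bar n_i|^2}{n_*}\Big).$$

By (12) and (15), the right sides sum to $O(n_*^{r-1}D)$. Also $\sum_{\ell_i=j}(N_i-\bar n_i)=O(D)$. Using (13) with $\lambda=r$, and then (12),

$$W_j(a_j)=p_j\sum_i\bar n_i^r+O(n_*^{r-1}D),\qquad\sum_i\bar n_i^r\ge cn_*^{r-1}n.$$

So $\hat p_j=p_j+O(D/n)$, and the divergence is $O(D^2/n^2)$.

The event $D>c_1n$ has probability at most $Ce^{-cn}$, and $\mathbb ED^2\le C(n+A^2Bn+m^2A^4)$. Including the first $mA^3$ terms, the sum in (14) is at most $CmA^3\log V+C(1+A^2B)V$. This proves the bound.

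In (K), drawing observations from the labels sends $Q'$ to $P$ and $Q$ to $q_N$. Data processing gives the last claim. ∎

**Proposition 6.** *For any weights there are $m=O(V^2)$ labels and a set of $CV$-tuned vectors of volume at least $e^{-CV^3}$. If $k=2$ and $p$ is Diophantine, the volume can be made at least $\exp(-(\gamma_1+\gamma_2+C\varepsilon)V^3)$.*

*Proof.* *Step 1: nodes.* Define

$$d(y)=e^{-V}\sinh^2\frac y2,\qquad\Lambda(y)=\frac{\beta}{4\pi^2p}\int_0^y\big((1+\varepsilon)V-\sqrt{t^2+V}\big)dt.$$

The function $\Lambda$ is odd and analytic on $|\Re y|\le V+1$, $|\Im y|\le\pi$. There $\Lambda''=O(1)$, and $\Lambda'\asymp V$ on the real segment.

Choose $y_*\in[V-1,V]$ at distance at least $c/V$ from the zeros of every $\cos(\pi p_j\Lambda)$. The nodes $y_i$ of label $j$ are the zeros of $\cos(\pi p_j\Lambda)$ in $(0,y_*)$. Put $d_i=d(y_i)$.

Each label has $\asymp V$ nodes per unit length, and $\phi_i\asymp\min(1,e^{-\beta(y_i-V+u)})$. Hence

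$$\Phi\asymp\sum_{\ell_i=j}\phi_i^r\asymp V(V-u+1),\qquad\sum_i\sqrt{\phi_i}(1-\phi_i)=O(V).$$

For the last bound we also used $1-\phi_i\le\beta e^{y_i-V+u}$. So (12) holds with $B=CV$, even if the nodes move by $V^{-2}$. It remains to bound the left side of (13) by $CVe^{-\beta u/2}$.

*Step 2: quadrature.* Let $g(y)=(1+e^ud(y))^{-\beta\lambda}$ and $\sigma=e^{u-V}\le1$. Then

$$1+e^ud(y)=1-\sigma+\sigma\cosh^2(y/2),$$

and $|\arg\cosh^2(y/2)|\le|\Im y|$ for $|\Im y|<\pi$. On any narrower strip, this expression therefore has modulus at least $c\max(1,\sigma e^{|\Re y|})$, and $g$ is analytic.

Put $b_0=\pi(1+\varepsilon/2)/(1+\varepsilon)$. With Cauchy's estimate we get

$$|g|+|g'|\le C\min\big(1,\ e^{-\beta u/2}e^{\beta(V-|\Re y|)/2}\big)\qquad(|\Im y|\le b_0).\tag{16}$$

Let $\mathcal C$ be the rectangle with corners $\pm y_*\pm\mathrm ib_0$. We have $\Lambda(a+\mathrm ib)=\Lambda(a)+\mathrm ib\Lambda'(a)+O(b^2)$. So the cosines have only real zeros inside $\mathcal C$, and on $\mathcal C$ each $p_j\Lambda$ stays at distance at least $c$ from $\mathbb Z+\frac12$. It follows that

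$$|\cos(\pi p_j\Lambda)|\ge ce^{\pi p_j|\Im\Lambda|}\quad\text{on }\mathcal C,\tag{17}$$

$$2\pi p|\Im\Lambda|\ge\tfrac\beta2(V-|\Re y|)+cV\quad\text{on the horizontal sides of }\mathcal C.\tag{18}$$

Since $g$ is even, the residue theorem gives

$$2\sum_{\ell_i=j}g(y_i)=-\frac{p_j}{2\mathrm i}\oint_{\mathcal C}g\,\Lambda'\tan(\pi p_j\Lambda)\,dy.$$

Replace the tangent by $\mathrm i$ on the upper half of $\mathcal C$ and by $-\mathrm i$ on the lower half. By (17), this changes it by $O(e^{-2\pi p|\Im\Lambda|})$. By (16) and (18),

$$2\sum_{\ell_i=j}g(y_i)=p_j\int_{-y_*}^{y_*}g\Lambda'+O(Ve^{-\beta u/2}).$$

This proves (13), and the bound persists when each node moves by at most $e^{-\beta V}$. Within $V^{-2}$ of a node,

$$d'(y)\ge V^{-C}e^{-(V-y_i)}.\tag{19}$$

The first claim follows.

*Step 3: linearizing larger moves.* Now let $k=2$ and $p$ be Diophantine. Put $w_i=\mathbf 1\{\ell_i=1\}-p$. At nodes of different labels, the values of $\Lambda$ differ by

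$$\frac{(2a+1)-p(2a+2b+2)}{2p(1-p)}$$

for integers $0\le a,b\le CV^2$. So all nodes are $V^{-C}$-separated. The function $F=\cos(\pi p\Lambda)\cos(\pi(1-p)\Lambda)$ thus satisfies $|F'(y_i)|\ge V^{-C}$. Define

$$L_i(y)=\frac{F(y)}{F'(y_i)}\Big(\frac1{y-y_i}+\frac1{y+y_i}\Big).$$

Then $L_i(y_l)=\mathbf 1\{i=l\}$. Also $|L_i'|\le V^C$ on $[0,y_*]$, because $F''=O(V^2)$ on $[-y_*,y_*]$. For real $y$ within $V^{-2}$ of a node,

$$g'(y)-\sum_ig'(y_i)L_i(y)=\frac{F(y)}{2\pi\mathrm i}\oint_{\mathcal C}\frac{g'(z)\,dz}{F(z)(z-y)}=O(Ve^{-\beta u/2}).$$

The estimate uses (16)–(18) and $p\le1/2$.

Move each node by $t_i\in[-\delta,\delta]$, where $\delta=V^{-C_1}$ and $C_1$ is large. By the last display, $\sum_iw_ig(y_i)$ changes by

$$\sum_iw_iz_ig'(y_i)+O(e^{-\beta u/2}),\qquad z_i=\frac1{w_i}\sum_lw_l\int_{y_l}^{y_l+t_l}L_i.\tag{20}$$

The map $t\mapsto z$ depends on neither $u$ nor $\lambda$. It fixes 0, and its derivative is within $1/2$ of the identity in the $\ell^\infty$ operator norm. By the contraction principle its image contains $[-\delta/2,\delta/2]^m$. Its Jacobian is at most $(3/2)^m$.

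*Step 4: counting admissible moves.* For $\lambda=1$, the linear term in (20) is

$$\Psi_z(u)=-\sum_iw_iz_i\coth(y_i/2)\,\psi(u+\log d(y_i)).$$

For $\lambda=r$ it is $\Psi_z+\Psi_z'/\beta$, since $\phi^r=\phi+\phi'/\beta$. It therefore suffices that

$$|\Psi_z(u)|+|\Psi_z'(u)|\le e^{-\beta u/2}\qquad(0\le u\le V).\tag{21}$$

For $z\in[-\delta/4,\delta/4]^m$, the function $\Psi_z$ is real on the real axis. It is analytic and bounded by 1 on $|\Im u|\le b_0$.

Cover $[0,V]$ by consecutive intervals $I=[a,a']$ of length $V^{3/4}$. For each, multiply $\Psi_z$ by

$$\pi^{-1/2}\int_{a-V^{2/3}}^{a'+V^{2/3}}e^{-(u-t)^2}dt$$

and periodize with period $L=V^{3/4}+4V^{2/3}$. The result is bounded in the strip. On $I$, it and its derivative agree with $\Psi_z$ and $\Psi_z'$ up to $O(e^{-cV^{4/3}})$. Its Fourier coefficient at $\xi\in(2\pi/L)\mathbb Z$ is $O(e^{-b_0|\xi|})$.

Let $\omega=\beta a'/2+\sqrt V$. Record the real and imaginary parts of the coefficients with $0\le\xi\le\omega/b_0$, to precision $e^{-\omega}$. The logarithm of the number of possible records is at most

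$$2\sum_\xi(\omega-b_0\xi+C)=\frac{L\omega^2}{2\pi b_0}+O(LV).$$

Summed over the intervals, this is $(\pi/b_0+o(1))\gamma_2V^3$.

If $z$ and $z'$ have the same records, then $|\Psi_{z-z'}|+|\Psi'_{z-z'}|\le V^Ce^{-\omega}$ on each $I$. So $z-z'$ satisfies (21). Take the class of largest volume and subtract one of its points. We obtain a subset of $[-\delta/2,\delta/2]^m$ on which (21) holds, of volume at least $\exp(-(\gamma_2+C\varepsilon)V^3)$.

Return to the variables $t$, and then to $d$ using (19). This multiplies the volume by at least $V^{-Cm}\exp(-\sum_i(V-y_i))$. Finally,

$$\sum_i(V-y_i)\le\int_0^V\Lambda+O(V)\le(\gamma_1+C\varepsilon)V^3.\qquad∎$$

### 4.4 Sharp asymptotics

We say that a statement holds *a posteriori* if its posterior probability tends to 1 in $P$-probability.

**Theorem 1.** *In setting (K), let $k=2$ and let the smaller weight $p$ be Diophantine. For every $r>1$ and $\alpha>0$,*

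$$\frac{\mathcal R_N}{\log^3N}\longrightarrow\frac{(r-1)^2}{12\pi^2p}+\frac{r-1}{24\pi^2}\qquad\text{in }L^1(P).$$

*For every $s\in(0,1)$ and $\eta>0$, a posteriori,*

$$\Big|\frac{K_N(s)}{\log^2N}-\frac{(1-s^2)(r-1)}{8\pi^2p}\Big|\le\eta.$$

*Proof.* Put $\gamma=\gamma_1+\gamma_2$. Propositions 5 and 6 give $\mathbb E_P\mathcal R_N\le(\gamma+o(1))V^3$. By (4), (11) and Markov's inequality, $P(\mathcal R_N<(\gamma-\eta)V^3)\to0$ for every $\eta>0$. The negative part of $\mathcal R_N$ has bounded expectation, so $\mathcal R_N/V^3\to\gamma$ in $L^1$. This is the first claim.

By (4), any event $F$ with $Q(F\cap E_N)\le e^{-(\gamma+c)V^3}$ now has vanishing posterior probability. So the conclusions of Proposition 2 hold a posteriori. Proposition 3(b) gives the lower bound on $K_N(s)$ as $s_+\downarrow s$.

Suppose a balanced configuration has $M(s_-V)\ge\mu(s_-V)+\eta V^2$. Since $M$ is nonincreasing and $|\mu'|\le CV$, we have $M\ge\mu+\eta V^2/2$ on an interval of length proportional to $V$ ending at $s_-V$. With Proposition 3(b), this gives

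$$\int_{\varepsilon V}^VM\ge(\gamma_1+\eta')V^3$$

for some $\eta'>0$ and all sufficiently small $\varepsilon$. By Proposition 4, such configurations have probability at most $e^{-(\gamma+\eta'/2)V^3}$. Their posterior probability vanishes. Letting $s_-\uparrow s$ gives the upper bound. ∎

## 5 Use case: infinite Gaussian mixture model

The phenomenon persists when the component means have to be learned. Let $q$ be the least common denominator of $p_1,\dots,p_k$, with $q=\infty$ if some weight is irrational.

**Theorem 2.** *Consider setting (G) or (K), with any $k\ge2$ and $r>1$. Fix $s\in(0,1)$, $\eta>0$, and any sequence $t_N\to\infty$.*

*(i) For all weights, $\mathbb E_P\mathcal R_N=O(\log^3N)$. For every integer $q'\le q$, we have $K_N(s)\ge q'$ a posteriori.*

*(ii) If $q<\infty$, then $\mathbb E_P\mathcal R_N\asymp\log N$, and $q\le K_N(s)\le t_N$ a posteriori.*

*(iii) If the smallest weight $p$ is Diophantine, then $\mathbb E_P\mathcal R_N\asymp\log^3N$, and a posteriori*

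$$\frac{(1-s^2)(r-1)}{8\pi^2p}-\eta\le\frac{K_N(s)}{\log^2N}\le t_N.$$

*Proof.* *Condition (2) in (G).* Let $\chi$ be the characteristic function of the uniform law on the unit ball. Put

$$e_l(\theta)=1-\chi(\theta-\theta_l)\asymp\min(1,|\theta-\theta_l|^2),\qquad b_j=\prod_{l\ne j}\frac{e_l}{e_l(\theta_j)}.$$

The bounded smooth function $b_j^2(3-2b_j)$ equals $\mathbf 1\{l=j\}$ at $\theta_l$, with zero gradient. For large $C$, the functions $b_j^2(3-2b_j)\pm C\prod_le_l$ therefore bound $\mathbf 1\{\ell(\theta)=j\}$ as required.

Each has the form $\int e^{\mathrm i\langle\xi,\theta\rangle}\sigma(d\xi)$ for a finite, compactly supported complex measure $\sigma$. It is thus the $f_\theta$-expectation of the bounded function $x\mapsto\Re\int e^{\mathrm i\langle\xi,x\rangle+|\xi|^2/2}\sigma(d\xi)$.

*Upper bounds on the regret.* In (G), extend the law $Q'$ of Proposition 5 as follows. A table of label $j$ draws its parameter from $H$ conditioned on the ball of radius $1/N$ around $\theta_j$. Its customers draw their observations from $f_{\theta_j}$. The data then have law $P$, and the divergence from $Q$ increases by at most $Cm\log N+1/(2N)$. So the regret bound of Proposition 5 holds in (G) with an extra term $CmV$.

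Proposition 6 now gives $\mathbb E_P\mathcal R_N=O(V^3)$. If $q<\infty$, take $qp_j$ tables of label $j$ and $\mathcal D=[0,e^{-(2+\beta)V}]^q$. These vectors are $V^{-1}$-tuned, so $\mathbb E_P\mathcal R_N=O(V)$. Markov's inequality gives the same orders in probability. By (4), the conclusions of Proposition 2 hold a posteriori.

*Lower bounds on $K_N(s)$.* In (iii), use Proposition 3(b). For (i), suppose a balanced configuration has $M(s_+V)<q'$. Then $[s_+V,V-\log^2V]$ contains an interval of length $cV$ free of heights. At its midpoint $u$,

$$M_j(u)-p_jM(u)=G_j(u)+O(V^5e^{-cV})=o(1)\qquad\text{for all }j.$$

But $M(u)$ lies in the finite set $\{1,\dots,q'-1\}$, which contains no common denominator of the weights. This is impossible for large $N$.

*Upper bounds on $K_N(s)$.* The explosion times have densities at most 1. For integers $n\ge1$, a union bound gives

$$Q\big(m\le V^5,\ M(s_-V)>n\big)\le V^5\big(V^5e^{-s_-V}\big)^n.\tag{22}$$

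Apply (4) with $n=\lfloor t_N\rfloor$ in (ii), and with $n=\lfloor t_N\log^2N\rfloor$ in (iii).

*Lower bounds on the regret.* In (iii), use (4) and (11) as in Theorem 1. In (ii), every balanced configuration has $M(s_-V)\ge q\ge2$. So (22) gives $Q(E_N)\le e^{-cV}$, and (4) applies again. ∎

We always have $q\ge k$, with equality only when all weights are equal. For every unequal weight vector, the posterior therefore overestimates $k$ with probability tending to one. Discarding the clusters smaller than $N^s$ does not correct this.

## 6 Conclusion

A power $r>1$ lowers the number of clusters under the prior. For almost all mixing weights, it nevertheless forces the posterior to use on the order of $\log^2N$ large clusters. The model still predicts well, with polylogarithmic cumulative regret, but it does so by splitting the true components.

These results are asymptotic in $(r-1)\log N$, so they say little about powers close to 1 at moderate sample sizes. We have not bounded the number of clusters of size $N^{o(1)}$. It also remains open whether rational weights give exactly $q$ large clusters, and what the sharp constants are when the means are unknown.
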